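# Optimal acceleration of deterministic path-following methods in a given neighbourhood of the central path

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A path-following method with a $\Theta$-self-concordant barrier becomes cheaper if the Hessian is factorized only from time to time. When a factorization costs $W\le\Theta^{5/2}$ times as much as a gradient or a Hessian-vector product, the Conjugate Gradient scheme of Nesterov and Nemirovskii saves a factor of order $W^{1/5}$. We prove that this is optimal, up to a constant, among deterministic methods which evaluate the barrier only near the central path. The bound concerns general barriers given by an oracle, in large dimension.

More generally, let the barrier be available wherever the penalized objective is within $\omega$ of its minimum. Assume that $\omega$ lies between 1 and a small fraction of $\Theta$, and that $\omega^{3/2}\le W\le\Theta^{5/2}/\omega$. For small $\varepsilon$, the worst-case cost of an $\varepsilon$-solution is then at least of order $\Theta^{1/2}W^{4/5}\omega^{-1/5}\ln(1/\varepsilon)$. We give a method which attains this cost within a factor of order $\ln^2(2W)$.

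**Key words:** interior-point methods; path-following methods; self-concordant barriers; preconditioning; lower complexity bounds

# 1 Introduction

We ask how much of the cost of a path-following method can be saved by reusing old Hessians, and how the answer depends on the width of the neighbourhood in which the path is followed.

## 1.1 The problem

A convex $C^3$ function $F$ on an open convex set is *self-concordant* if it tends to $\infty$ at the boundary and $|\dddot F|\le2\ddot F^{3/2}$. Dots denote derivatives along an arbitrary line. It is a *$\Theta$-self-concordant barrier* if also $\dot F^2\le\Theta\ddot F$.

Let $G\subset\mathbf R^n$ be a convex body with such a barrier. The problem is

$$\textit{minimize}\quad c^Tx\quad\textit{subject to}\quad x\in G .$$

Put $F_t(x)=tc^Tx+F(x)$. The minimizers $x^*(t)$ of these functions form the central path. We define the *residual* and the *neighbourhood of width $\omega$* by

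$$\mathrm{res}(x,t)=F_t(x)-\min F_t,\qquad \mathcal N(\omega)=\{x\in\operatorname{int}G\mid \mathrm{res}(x,t)\le\omega\ \text{ for some }t>0\}.$$

A point with Newton decrement at most $\kappa<1$ has residual at most $-\kappa-\ln(1-\kappa)$. Bounded $\omega$ thus covers short-step methods, and large $\omega$ allows long steps.

An *$\omega$-method* is a deterministic algorithm which is given $c$, $\Theta$ and $x^*(1)$, and which learns about $F$ from calls of two types:

- a *cheap call* at $(x,h)$ returns $F(x)$, $F'(x)$ and $F''(x)h$, and costs 1;
- an *expensive call* at $x$ returns $F(x)$, $F'(x)$ and the matrix $F''(x)$, and costs $W$.

A call with $x\notin\mathcal N(\omega)$ is paid for, but the only answer is a refusal. Memory and all other computations are free, including solving systems with stored Hessians.

The method must output an *$\varepsilon$-solution*, that is, a point $x\in G$ with $c^Tx-\min_Gc^Tx\le\varepsilon\Theta$. (The starting point has error at most $\Theta$.) The output need not belong to $\mathcal N(\omega)$.

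Throughout, $O(1)$ denotes positive absolute constants, and $\backsim$, $\gtrsim$ hide such constants.

## 1.2 The Conjugate Gradient scheme

The basic method computes a Hessian at each Newton step, so its cost is $O(1)\Theta^{1/2}W\ln(1/\varepsilon)$.

Nesterov and Nemirovskii [NN 93, Sect. 6] keep one Hessian while $t$ grows by a factor $1+\delta$, where $\Theta^{-1/2}\le\delta\le1$. They use it to precondition Conjugate Gradients, and show that $O(1)(\Theta\delta^2)^2$ iterations per Newton system suffice for every barrier. Doubling $t$ then costs

$$O(1)\left(W\delta^{-1}+\Theta^{1/2}(\Theta\delta^2)^2\right).$$

For $1\le W\le\Theta^{5/2}$ the best $\delta$ gives the total cost

$$O(1)\,\Theta^{1/2}W^{4/5}\ln(1/\varepsilon).\tag{1}$$

In their notation $W=(Q_e+M_e)/(Q+M+M_e)$. With sufficiently small absolute path tolerance and penalty rate, the scheme is a 1-method. Indeed, a penalty update leaves the residual small by (4) below, and the damped Newton steps decrease it.

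## 1.3 Limits of acceleration: summary of results

The exponent $1/5$ comes from a worst-case condition number, charged anew for every Newton system. One might hope to improve it by recycling Krylov subspaces, by quasi-Newton updates, or by choosing the moments of refactorization adaptively. Our main result excludes this for short-step methods, and says how much a wider neighbourhood can give.

Let $c_0>0$ be a sufficiently small absolute constant. Assume that

$$1\le\omega\le c_0\Theta,\qquad \omega^{3/2}\le W\le\Theta^{5/2}/\omega,\qquad 0<\varepsilon\le c_0,\tag{2}$$

and put

$$\mathcal C=\Theta^{1/2}\,W^{4/5}\,\omega^{-1/5}\ln(1/\varepsilon).\tag{3}$$

**Theorem 1.1** *Assume (2) and $n\ge\mathcal C/c_0$. An $\omega$-method which finds $\varepsilon$-solutions for all $\Theta$-self-concordant barriers in $\mathbf R^n$ has worst-case cost at least $c_0\mathcal C$.*

**Theorem 1.2** *Assume (2). In every dimension there is an $\omega$-method which finds an $\varepsilon$-solution at cost at most $O(1)\,\mathcal C\ln^2(2W)$.*

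For bounded $\omega$, Theorem 1.1 matches (1), so the scheme of [NN 93] is optimal up to a constant factor. In the whole range (2), the best possible saving is $(W\omega)^{1/5}$ up to logarithms. It grows from $W^{1/5}$ to $W^{1/3}$ as $\omega$ grows from 1 to $W^{2/3}$.

Earlier lower bounds for methods confined to a neighbourhood of the path, such as [TY 96, DNT 08, AGV 22], count iterations. They do not bound the work that the iterations can share.

Trade-offs between gradients and Hessians have been studied for functions whose Hessian is Lipschitz in a fixed norm [DCJ 23, ZCLZ 26, Wu 26]. The closest of these works is [ZCLZ 26]. There, as here, a gradient reveals one coordinate of a chain and a Hessian reveals a block. In our setting no fixed norm is available, and the difficulty is to make stored Hessians obsolete at the highest rate the barrier parameter permits. The gradient-only interior point method of [Vl 23] has a cost which grows with $n$. We know of no earlier lower bound matching (1), and of no earlier result on the dependence on $\omega$.

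The resisting oracle of Sect. 4 is the classical one of [NY 83], in the "zero-chain" form of [CDHS 20]. The operations of Lemma 2.1 belong to the calculus of [NN 94]. A Hessian on the path serves as the metric of a first-order method also in [XF 24], and the radial search of Sect. 5 is akin to that of [Re 16].

Sections 3 and 4 prove Theorem 1.1, and Section 5 proves Theorem 1.2.

# 2 Preliminary Remarks

## 2.1 Background

Let $f$ be self-concordant with positive definite Hessian. Put $\|h\|_x=(h^Tf''(x)h)^{1/2}$ and $S(x,y)=(f'(x)-f'(y))^T(x-y)$. We use the following facts; see [NN 94] or [Ne 18, Chap. 5].

**F.1.** If $\|h\|_x\le1/2$, then $x+h$ lies in the domain, $f''(x+h)\le4f''(x)$, and $f(x+h)\le f(x)+h^Tf'(x)+1/4$.

**F.2.** With $d=\|x-y\|_x$ one has $S(x,y)\ge d^2/(1+d)$. In particular $d\le1+S(x,y)$, and $f$ has bounded level sets if it has a stationary point.

**F.3.** The Legendre transform of $f$ is self-concordant. Hence the inequality of F.2 also holds when $d$ is the norm of $f'(x)-f'(y)$ dual to $\|\cdot\|_x$.

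**F.4.** For a $\Theta$-self-concordant barrier, the error of $x^*(t)$ is at most $\Theta/t$, and
$$-\tfrac{d}{dt}c^Tx^*(t)=c^T[F''(x^*(t))]^{-1}c\le\Theta/t^2.$$

By F.4 the nonnegative function $t\mapsto\mathrm{res}(x,t)$ has second derivative at most $\Theta/t^2$. Its second difference gives

$$\mathrm{res}(x,(1+\delta)t)\le2\,\mathrm{res}(x,t)+4\Theta\delta^2,\qquad0\le\delta\le1/2.\tag{4}$$

Call a convex function *regular* if it tends to $\infty$ at the boundary of its domain and $|\dddot f|\le O(1)\ddot f^{3/2}$. An absolute multiple of a regular function is self-concordant. A sum of any number of regular functions is regular, with the largest of their constants.

**Lemma 2.1** *Let $g\ge0$ be regular and $\nu\ge1$.*

(i) *The function $B=-\nu\ln(1-g/\nu)$ is regular, and $\dot B^2\le\nu\ddot B$.*

(ii) *The function $B(x/b)-16\nu\ln b$ of $(x,b)$, $b>0$, is regular.*

(iii) *Let $\hat f(z,p)$ be smooth and regular, with $\hat f''_{pp}$ positive definite and the minimum over $p$ attained. Then $\min_p\hat f(z,p)$ is smooth and convex, and satisfies the same third-order inequality.*

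**Proof.** (i) Put $w=\nu/(\nu-g)\ge1$, $A=w\ddot g$ and $Q=w\dot g/\sqrt\nu$. Then
$$\dot B=\sqrt\nu Q,\qquad\ddot B=A+Q^2,\qquad\dddot B=w\dddot g+(3AQ+2Q^3)/\sqrt\nu,$$
and $w|\dddot g|\le O(1)A^{3/2}$.

(ii) Put $\beta=\dot b/b$. The first three derivatives of $x/b$ have the form $e$, $-2\beta e$, $6\beta^2e$. The second derivative of our function is therefore
$$B''[e,e]-2\beta B'[e]+16\nu\beta^2\ \ge\ \tfrac12B''[e,e]+14\nu\beta^2 .$$
The third is $B'''[e,e,e]-6\beta B''[e,e]+6\beta^2B'[e]-32\nu\beta^3$, and (i) bounds each term as required.

(iii) Let $p(z)$ be the minimizer. Since $\hat f'_p(z,p(z))\equiv0$, the first three derivatives of the minimum along $h$ equal those of $\hat f$ along $(h,p'(z)h)$. ∎

## 2.2 Two auxiliary functions

Let $\psi$ be the Legendre transform of $-\ln w-\ln(1-w)$. Its derivative $w=\psi'(v)\in(0,1)$ solves $v=1/(1-w)-1/w$. Hence

$$\psi''\le(\psi')^2;\qquad\psi'(v)\ge\tfrac12\quad(v\ge0);\qquad\frac1{|v|+2}\le\psi'(v)\le\frac1{|v|}\quad(v<0).\tag{5}$$

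In any dimension, let $\Gamma$ be the Legendre transform of $-\ln(1-\|p\|^2)$. Its gradient $p=\Gamma'(v)$ solves $v=2p/(1-\|p\|^2)$. Hence $\Gamma'(v)$ is parallel to $v$, and
$$\|\Gamma'\|<1,\qquad0\le\Gamma(v)\le\|v\|,\qquad\Gamma''\le\Gamma''(0)=\tfrac12I.$$
On the line, $\Gamma'(v)\ge1/2$ for $v\ge4/3$. Both $\psi$ and $\Gamma$ are self-concordant by F.3.

# 3 The Hard Barrier

## 3.1 Construction: outline

The variables are grouped into chains, which we call *locks*. It is cheap to shift all coordinates of a lock together, but the first cannot move far while the last stays at zero. A cheap call discloses one new coordinate.

One more variable, the *clock*, is a multiple of $-\ln\tau$, where $\tau$ is the objective. As the clock advances, the path shifts the locks one after another and returns them to zero. A method which stays near the path must therefore discover each lock before it can see the next.

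Consecutive locks form a *stage*. The Hessian of a stage is diagonal at first, and discloses nothing. Shortly before the stage is used, the clock tightens the differences of neighbouring coordinates and loosens their sums. An expensive call then discloses at most two stages.

Fix integers $q,P,N\ge1$ and a real $U\ge P$. There will be $N$ stages of $P$ locks, each lock having $K+1$ coordinates. We put

$$K=q^3P^4,\qquad\nu=2400q^2.$$

## 3.2 A lock

Let $e(a,b)=a\ln(a/b)-a+b$. For $x=(x_0,\dots,x_K)$ put

$$m_j=10K+j+x_j-x_0,\qquad E(x)=\sum_{j=1}^Ke(m_{j-1}+1,\,m_j),\qquad V(x)=E(x)+q^2\Big(\frac{x_0}K-1\Big).$$

Let $k=K/q^2$, $J=\{0,k,2k,\dots,K-k\}$, $w_0=\psi'(-q^2)$ and $\ell(v)=v-\ln(1+v)$. Define

$$g^-(x)=\psi(V(x))-\psi(-q^2)-w_0q^2\frac{x_0}K+\sum_{j\in J}\ell\Big(\frac{x_j}K\Big),$$

$$g^+(x)=\Gamma(Mx),\qquad(Mx)_j=\Big(\frac{2w_0}{10K+j}\Big)^{1/2}(x_j+x_{j-1}),\quad1\le j\le K.$$

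The domain of $g^-$ is given by $m_j>0$ for all $j$ and $x_j>-K$ for $j\in J$.

**Lemma 3.1** *The functions $g^\pm$ are nonnegative and regular, and vanish at $0$ together with their gradients. Moreover:*

(i) *if $x_j=\dots=x_K=0$, then $\partial g^\pm/\partial x_l=0$ for all $l>j$;*

(ii) *the Hessian of $g^-+g^+$ at $0$ is diagonal and positive definite;*

(iii) *$x_0<11K+x_K$ on the domain of $g^-$;*

(iv) *if all $x_j$ equal $\lambda K$ with $\lambda\ge0$, then $g^-(x)\le2\lambda q^2$ and $g^+(x)\le\lambda K/q$.*

**Proof. 1.** Convexity of $\psi$ gives $g^-\ge w_0E+\sum_J\ell(x_j/K)$. So the convex function $g^-$ is nonnegative, vanishes at 0, and tends to $\infty$ at the boundary. The corresponding claims for $g^+$, and its regularity, are clear.

The $j$-th term $e_j$ of $E$ vanishes with its gradient when $x_{j-1}=x_j$. A coordinate $x_l$ with $l\ge1$ enters only $e_l$ and $e_{l+1}$. Also $\ell'(0)=0$, and the gradient of $g^+$ is a multiple of $M^TMx$. This gives (i).

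Apart from nonnegative diagonal terms, the Hessian forms of $g^\mp$ at 0 are $w_0\sum_j(h_j\mp h_{j-1})^2/(10K+j)$. This gives (ii). Item (iii) says that $m_K>0$. In (iv) we have $E=0$, and it remains to use $\psi'<1$, $|J|=q^2$ and $w_0\le q^{-2}$.

**2.** We turn to the third derivative of $g^-$. Along a line put $\beta_j=\dot m_j/m_j$, so that $\beta_0=0$. Put also $a_j=m_{j-1}+1$ and $\alpha_j=\dot a_j/a_j=(1-1/a_j)\beta_{j-1}$. Differentiation gives

$$\ddot e_j=a_j(\beta_j-\alpha_j)^2,\qquad\dddot e_j=-(\alpha_j+2\beta_j)\,\ddot e_j.\tag{6}$$

Let $w=\psi'(V)$ and $\varrho^2=\ddot g^-$. Thus $\varrho^2$ is the sum of $w\ddot E$, $\psi''\dot V^2$ and $\sum_J\dot x_j^2/(K+x_j)^2$. The third derivative of $\psi(V)$ is
$$w\dddot E+3\psi''\dot V\ddot E+\psi'''\dot V^3 .$$
By (5) and (6) its absolute value is at most $3\varrho^2\max_j|\beta_j|+5\varrho^3$. It therefore suffices to show that $|\beta_j|\le3\varrho$ for all $j$.

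**3.** Suppose that $V\ge0$, so that $w\ge1/2$. Write
$$\beta_j=(1-1/a_j)\beta_{j-1}+(1/a_j)\cdot a_j(\beta_j-\alpha_j).$$
Convexity of the square gives $\beta_j^2\le\beta_{j-1}^2+\ddot e_j$. Hence $\beta_j^2\le\ddot E\le2\varrho^2$.

**4.** Suppose that $V<0$. Then $|x_0|<K$, $E<2q^2$ and $V>-2q^2$, so $w\ge1/(4q^2)$. For $i\in J$ we have $m_i\ge9K+x_i>8K$, and

$$|\beta_i|\le\frac{|\dot x_i|+|\dot x_0|}{m_i}\le\frac{3K+x_i}{9K+x_i}\,\varrho\le\varrho.$$

Let $i\le j\le i+k$. The inequality $e(a,b)\ge(\sqrt a-\sqrt b)^2$ yields
$$\sqrt{m_j}\ge\sqrt{m_i}-\sqrt{kE}\ge\sqrt{2K}.$$
By (6), $|\beta_l|\le|\beta_{l-1}|+(\ddot e_l/a_l)^{1/2}$. Summing over $i<l\le j$, we obtain

$$|\beta_j|\le\varrho+\Big(\frac{k\ddot E}{2K}\Big)^{1/2}\le\varrho+(2w\ddot E)^{1/2}\le3\varrho.\qquad∎$$

## 3.3 A stage

For a collection $X=(x^1,\dots,x^P)$ of locks put

$$B^\pm(X)=-\nu\ln\Big(1-\frac1\nu\sum_{l=1}^Pg^\pm(x^l)\Big).$$

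These two functions will be rescaled in opposite directions. Let $\varphi(b,\sigma)=\Gamma(b+\sigma)-\ln b$, and let $b_\pm$ minimize $\varphi(\cdot,\pm P^2)$. The derivative in $b$ is $\Gamma'(b+\sigma)-1/b$. For $\sigma=P^2$ it is at least $1/4$ when $b\ge4$. We conclude that

$$1\le b_+\le2,\qquad b_->P^2,\qquad\varphi(b,P^2)\ge\varphi(b_+,P^2)+1\quad(b\ge8).\tag{7}$$

Define

$$\Sigma(X,\sigma)=\min_{a,b>0}\Big\{B^-\Big(\frac Xb\Big)+B^+\Big(\frac{b_+X}{b_-a}\Big)+16\nu\big[\varphi(b,\sigma)+\varphi(a,-\sigma)\big]\Big\}.\tag{8}$$

By Lemma 2.1 the expression in braces is regular. It is coercive in $(a,b)$ with positive definite Hessian in these variables. So $\Sigma$ is finite and smooth everywhere. Clearly

$$\Sigma(X,\sigma)\ge\Sigma(0,\sigma)=\Sigma(0,-\sigma),\qquad|\partial\Sigma/\partial\sigma|\le32\nu.\tag{9}$$

We say that the stage is *off* if $\sigma=-P^2$, and *on* if $\sigma=P^2$.

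When the stage is off and $X=0$, the minimizers are $a=b_+$ and $b=b_-$. Both functions $B^\pm$ then have the argument $X/b_-$. Their gradients vanish at 0, so Lemma 3.1(ii) shows that

$$\Sigma''_{XX}(0,-P^2)\ \text{ is diagonal and positive definite.}\tag{10}$$

## 3.4 The clock

Take stages $X_1,\dots,X_N$ and number their locks consecutively as $x^1,\dots,x^{NP}$. Put $\xi_l=x^l_0/(200K)$. Fix a smooth nondecreasing function $\theta$ which is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a real $u$ let

$$\sigma_i(u)=P^2\big(2\theta(u/P-i+1)-1\big),\qquad\gamma_l(u)=\theta(u-P-l+1)-\theta(u-P-l-1).$$

For $l=NP$ the second term of $\gamma_l$ is omitted. This timetable has the following properties.

- Stage $i$ is off for $u\le(i-1)P$ and on for $u\ge iP$.
- We have $0\le\gamma_l\le1$, and $\gamma_l=0$ for $u\le P+l-1$. Hence $\gamma_l\ne0$ only when the stage of lock $l$ is on. At most three $\gamma_l$ are nonzero at a time.
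- If $u\ge P+l$, then $\gamma_{l'}(u)=1$ for some $l'\ge l$.

Let $x\in\mathbf R^{n-1}$ consist of all the locks, one scalar $\zeta$, and a vector $x^\perp$ of remaining coordinates. For $s\in\mathbf R$ and $u=Us$ put

$$f(x,s)=\sum_{i=1}^N\big[\Sigma(X_i,\sigma_i(u))-\Sigma(0,P^2)\big]+\sum_{l=1}^{NP}\Big[16\nu(\xi_l-\gamma_l(u))^2-\ln\Big(1-\frac{\xi_l^2}4\Big)\Big]-\ln(1-\zeta^2)+\frac12\|x^\perp\|^2 .$$

We have $f'(0,0)=0$. By (10), the matrix $f''_{xx}(0,0)$ is diagonal and positive definite.

**Lemma 3.2** *Let $\Delta=C_1\nu U^2$, where $C_1$ is a sufficiently large absolute constant. Then $\tilde f=f+\Delta s^2/32$ is regular, and on its domain*

$$f\ge-\Delta,\qquad f(0,s)\le\Delta/2,\qquad|f'_s|\le\Delta,\qquad|x^Tf'_x(0,s)|\le\Delta.\tag{11}$$

**Proof.** At any time at most one stage is neither on nor off. We have $|\sigma_i'|\le O(1)P$, while $\sigma_i''$, $\sigma_i'''$ and the first three derivatives of $\gamma_l$ are bounded by $O(1)$. Also $|\xi_l|<2$. By (9), the quantities $-f$, $f(0,s)$, $|f'_s|$ and $|x^Tf'_x(0,s)|$ are all at most $O(1)\nu PU$. This proves (11).

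Let $\hat f$ be the expression for $f$ before minimization over the variables $a_i,b_i$ of (8). At a given point, replace $\sigma_i$ and $\gamma_l$ by their linearizations. The resulting function is regular. Let $A\ge0$ be its second derivative along a line.

Undoing the linearization affects the second and third derivatives of $O(1)$ terms. Each of them has the form $16\nu\Gamma(v)$, or $16\nu v^2$ with $|v|\le3$. Here $|\ddot v|\le O(1)\dot u^2$ and $|\dddot v|\le O(1)|\dot u|^3$. Since $|\Gamma'|,\Gamma''\le1$, the chain rule gives

$$\ddot{\hat f}\ge A-O(1)\nu\dot u^2,\qquad|\dddot{\hat f}|\le O(1)\big(A^{3/2}+\sqrt{\nu A}\,\dot u^2+\nu|\dot u|^3\big).$$

The term $\Delta s^2/32$ adds $C_1\nu\dot u^2/16$ to the second derivative. For large $C_1$ the sum is therefore regular, and Lemma 2.1(iii) applies. Finally, the domain of $f$ is $\{|\xi_l|<2,\ |\zeta|<1\}$, and $f$ tends to $\infty$ at its boundary. ∎

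## 3.5 From the clock to a barrier

The function $f$ is not convex in $s$. The next statement removes this defect at a price which does not depend on the number of stages. Its proof is in the Appendix.

**Proposition 3.1** *Put $x=y/\sqrt\tau$ and $s=-\ln\tau$. The function*

$$\Psi(y,\tau)=-\Delta\ln\big(\Delta-f(x,s)\big)-\Delta\ln\tau$$

*has a convex domain and is regular. Along any line in the variables $(y,\tau)$,*

$$\dot\Psi^2\le O(1)\Delta\ddot\Psi,\qquad\dot\zeta^2+(\dot\tau/\tau)^2\le O(1)\ddot\Psi .\tag{12}$$

It remains to hide the optimal solution. Let $\chi(v)=\sum_{j\ge4}\max\{v,0\}^j/j$ for $v<1$. This is a convex $C^3$ function, with $\chi'(v)=v^3/(1-v)$ for $v\ge0$. Hence $(\chi')^2\le\chi''$ and $|\chi'''|\le O(1)(1+\chi'')^{3/2}$.

Let $y_*=\sqrt\tau\,\zeta$ be the coordinate of $y$ corresponding to $\zeta$. Put

$$\tau_*=\tfrac12\exp\{-(N+1)P/U\},\qquad v=2-\frac\tau{\tau_*}-\frac{2y_*}{\sqrt{\tau_*}},$$

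$$F(y,\tau)=C_2\big[\Psi(y,\tau)-\ln(2-\tau)+\chi(v)\big].\tag{13}$$

The objective is $C_2(\Delta-1)\tau$.

**Proposition 3.2** *For a suitable absolute constant $C_2\ge1$, the function $F$ is an $O(1)\Delta$-self-concordant barrier for a convex body $G$. The point of the path at $t=1$ is $(0,1)$. Every point of $G$ with $y_*=0$ has error at least $(\Delta-1)\tau_*/2$.*

**Proof.** Where $v\ge0$, the bound $|\zeta|<1$ gives $\tau\le8\tau_*$. There $\dot v^2\le O(1)\ddot\Psi$ by (12). So the sum in (13) is regular. The squared first derivative of each of its three terms is at most $O(1)\Delta$ times the second derivative, which gives the barrier parameter.

The function $\tilde f$ has bounded level sets by F.2, and $f$ varies with $s$ only on a bounded interval. Hence $x$ is bounded on $\{f<\Delta\}$, and $G$ is bounded. Since $f'(0,0)=0$, the gradient of $F_1$ vanishes at $(0,1)$.

If $y_*=0$, then $v\le1$ means that $\tau\ge\tau_*$. On the other hand, take $\tau=\tau_*/2$, $\zeta=1/2$ and all other coordinates zero. This point has $v<1$ and $f<\Delta$, so it is feasible. ∎

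# 4 The Lower Bound

In this section $\omega\le q^2$. With a point $(y,\tau)$ we always associate $x=y/\sqrt\tau$, $s=-\ln\tau$ and $u=Us$.

## 4.1 Key estimate

**Lemma 4.1** *If $(y,\tau)\in\mathcal N(\omega)$ and $\gamma_l(u)=1$, then $x^l_K\ne0$.*

**Proof. 1.** Let
$$f_0=\sum_i\big[\Sigma(0,\sigma_i(u))-\Sigma(0,P^2)\big]-\ln(1-\zeta^2)+\tfrac12\|x^\perp\|^2 .$$
Form $\bar x$ from $x$ by setting all coordinates of each lock $j$ equal to $200K\gamma_j(u)$. At most three locks of $\bar x$ are nonzero, and their stages are on.

In these stages take $b=b_+$ and $a=b_-$ in (8). These are the minimizers for $X=0$. By (7) we have $1/b_+\le1$ and $b_+/b_-^2\le2/P^4$. By Lemma 3.1(iv), each nonzero lock then contributes at most $400q^2=\nu/6$ to each of the sums defining $B^\pm$. Since $-\nu\ln(1-z/\nu)\le(2\ln2)z$ for $0\le z\le\nu/2$,

$$f(\bar x,s)\le f_0+(2\ln2)\nu+3\ln(4/3)\le f_0+2\nu .$$

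**2.** Assume that $x^l_K=0$. If $\xi_l\le1/2$, the quadratic term of lock $l$ is at least $4\nu$. Otherwise $x^l_0>100K$, and Lemma 3.1(iii) forces $b>8$ in (8). By (7), the term of this stage then exceeds its value at $X=0$ by at least $16\nu$. In both cases $f(x,s)\ge f_0+4\nu$.

**3.** Passing from $x$ to $\bar x$ thus decreases $f$ by at least $2\nu$, and changes neither $\tau$ nor $v$. By (11), the derivative of $\Psi$ with respect to $f$ is at least $1/2$. So $F_t$ decreases by at least $\nu>\omega$, whatever $t$ is. This contradicts $(y,\tau)\in\mathcal N(\omega)$. ∎

## 4.2 What one call discloses

Let $D=P(K+1)$ and $T=ND$. Number the coordinates of the locks consecutively as $x_{(1)},\dots,x_{(T)}$, and let $\zeta$ come next. Rescale the coordinates so that the diagonal matrix $f''_{xx}(0,0)$ becomes the identity. Then

$$f(x,s)=\tfrac12\|x\|^2+\Xi(x_{(1)},\dots,x_{(T+1)},s)\tag{14}$$

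for a certain function $\Xi$. Say that a vector has *depth at most $d$* if its entries with numbers $d+1,\dots,T+1$ vanish.

**Lemma 4.2** *Let $(y,\tau)\in\mathcal N(\omega)$, and let $x$ have depth at most $d<T$. Then $\chi(v)$ vanishes near this point. Moreover, at $(x,s)$:*

(i) *$\Xi'$ has depth at most $d+1$, and so has $\Xi''h$ for every $h$ of depth at most $d$;*

(ii) *all columns of $\Xi''$ have depth at most $d+2D$.*

**Proof.** Let coordinate $d+1$ belong to lock $l$ and to stage $i$. The last coordinates of the locks $l,l+1,\dots$ vanish. By Lemma 4.1 and the timetable,

$$u<P+l\le(i+1)P\le(N+1)P.$$

Hence $\tau>2\tau_*$. Since $y_*=0$, we get $v<0$.

Consider any point of the domain of $f$ with depth at most $d$ and $u<P+l$. The locks after $l$ are zero there, and so are their functions $\gamma$. The gradient of $\Sigma$ in $X$ is that of the expression in (8) at the minimizing $a,b$. By Lemma 3.1, the gradient of $\Xi$ therefore has depth at most $d+1$. Differentiating this property along $h$ proves (i).

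Near our point the stages after $i+1$ are off, and their functions $\gamma$ vanish. Each of them enters $f$ through a separate summand, the same as near $(0,0)$. So does $\zeta$. All these variables are zero, so the corresponding rows of $\Xi''$ vanish. Since $(i+1)D\le d+2D$, this proves (ii). ∎

## 4.3 Proof of Theorem 1.1

**1.** Let $n\ge3T+2$. For orthonormal vectors $o_1,\dots,o_{T+1}\in\mathbf R^{n-1}$, rotate $F$ in the variable $y$ so that $x_{(j)}$ in (14) becomes $o_j^Tx$. The objective and the starting point are the same for all rotations.

We choose the $o_j$ while the method runs. Each new vector is taken orthogonal to the earlier ones and to the $y$-parts of all points and directions submitted so far, including those of the current call. We add one vector at a cheap call and $2D$ vectors at an expensive call. This continues as long as the total stays below $T$.

Suppose that $d$ vectors were chosen before a call. In every later completion of the system, the submitted vectors have depth at most $d$. Membership in $\mathcal N(\omega)$ depends only on $\tau$, $\|y\|$ and the numbers $o_j^Ty$, so it is already determined. If the call is not refused, then (13), (14) and Lemma 4.2 express the answer through the vectors chosen up to and including this call. Thus all answers remain valid for every completion.

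Let $N_1$ and $N_2$ count the cheap and the expensive calls. If the method stops with $N_1+2DN_2<T$, we complete the system orthogonally to its output as well. The dimension permits this, and the output then has $y_*=0$. Otherwise we complete the system when the count is about to reach $T$.

By Proposition 3.2, a method which always attains an error below $(\Delta-1)\tau_*/2$ therefore has, on some rotation,

$$N_1+2DN_2\ge ND.\tag{15}$$

**2.** Put $q=\lceil\sqrt\omega\,\rceil$. Choose $U\backsim(\Theta/\omega)^{1/2}$ so that the barrier parameter is at most $\Theta$. Then $\Delta\backsim\Theta$, and $U\ge1$ if $c_0$ is small. Put

$$P=\Big\lfloor\min\big\{U,\ (W\omega^{-3/2})^{1/5}\big\}\Big\rfloor,\qquad N+1=\Big\lceil\frac U{2P}\ln\frac1\varepsilon\Big\rceil.$$

By (2), $1\le(W\omega^{-3/2})^{1/5}\le(\Theta/\omega)^{1/2}$. Hence $P\backsim(W\omega^{-3/2})^{1/5}$, and

$$D\backsim q^3P^5\backsim W,\qquad ND\backsim\frac{UW}P\ln\frac1\varepsilon\backsim\mathcal C.$$

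Finally, $\tau_*\ge\sqrt\varepsilon/6$. For small $c_0$ we thus have $(\Delta-1)\tau_*/2>\varepsilon\Theta$ and $n\ge3T+2$. Now (15) gives $N_1+WN_2\gtrsim\mathcal C$. ∎

# 5 Acceleration in a Wide Neighbourhood

For $\omega<10$, Theorem 1.2 follows from (1). From now on $\omega\ge10$, and $S$ refers to the barrier $F$. Note that $\mathrm{res}(x,t)\le S(x,x^*(t))$ by convexity.

## 5.1 A long step with an old Hessian

We use the fast gradient method with errors. Let $g$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum $g^*$. Starting from $y_0=x_0$, put

$$x_{k+1}=y_k-\frac{g'(y_k)+e_k}L,\qquad y_{k+1}=x_{k+1}+\frac{1-\sqrt{\mu/L}}{1+\sqrt{\mu/L}}\,(x_{k+1}-x_k).$$

If all $\|e_k\|\le\eta$, then by [SLB 11, Proposition 4]

$$\sqrt{g(x_k)-g^*}\le\big(1-\sqrt{\mu/L}\big)^{k/2}\sqrt{2(g(x_0)-g^*)}+k\eta\sqrt{2/\mu}.\tag{16}$$

We also need a bound at the points $y_k$. Put $H_k=g(x_k)-g^*+\frac L2\|x_k-x_{k-1}\|^2$, with $x_{-1}=x_0$. Smoothness and convexity give

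$$g(x_{k+1})+\tfrac L2\|x_{k+1}-x_k\|^2\le g(x_k)+\tfrac L2\|y_k-x_k\|^2+\eta\|x_{k+1}-x_k\|.$$

Together with $\|g'(x_k)\|^2\le2L(g(x_k)-g^*)$, this yields

$$\sqrt{H_k}\le\sqrt{H_0}+k\eta\sqrt{2/L},\qquad g(y_k)\le g^*+2H_k.\tag{17}$$

**Proposition 5.1** *Let $1\le\rho\le\min\{R,\omega/10\}$. Assume that an expensive call has been answered at a point $o$ with $S(o,x^*(t))\le R$. Let $x$ satisfy $\mathrm{res}(x,t)\le\rho$ and $\|x-o\|_o\le3R$. Then $O(1)R^2\rho^{-1/2}\ln^2(2R)$ cheap calls produce a point $x_+$ with*

$$S(x_+,x^*(t))\le\rho/4,\qquad\|x_+-o\|_o\le3R.$$

**Proof.** Take $o$ as the origin and $\|\cdot\|_o$ as the Euclidean norm. Put $f=\mathrm{res}(\cdot,t)$ and $x^*=x^*(t)$. Then $f(0)\le R$, and $\|x^*\|\le2R$ by F.2.

**1.** We first extend $f$ to a smooth function on $\mathbf R^n$. Let $f_*$ be the Legendre transform of $f$, and put

$$Q=\{p\mid f_*(p)+f(0)\le2R\},\qquad\bar f(y)=\max_{p\in Q}\{p^Ty-f_*(p)\}.$$

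By F.1, $f_*(p)+f(0)\ge\frac12\|p-f'(0)\|-\frac14$ for all $p$. Take $p\in Q$ and $d$ with $d^Tf_*''(p)d=1/4$, choosing the sign so that $d^Tf_*'(p)\le0$. Then F.1, applied to $f_*$, gives $f_*(p+d)+f(0)\le2R+1/4$. Hence $\|d\|\le10R$.

So $f_*''\ge(20R)^{-2}I$ on $Q$, and $\bar f'$ is $400R^2$-Lipschitz. We have $\bar f\le f$, with equal values and gradients wherever $f'\in Q$.

The quantity $f_*(f'(\lambda y))+f(0)$ increases from 0 with $\lambda\ge0$, since its derivative is $\lambda y^Tf''(\lambda y)y$. Let $\lambda(y)$ be the largest $\lambda\le1$ with $\lambda y\in\operatorname{int}G$ and $f'(\lambda y)\in Q$. The optimality conditions for the maximum defining $\bar f$ give, for $\lambda=\lambda(y)$,

$$\bar f'(y)=f'(\lambda y),\qquad\lambda\bar f(y)=f(\lambda y)+(1-\lambda)(2R-f(0)).$$

In particular,

$$\bar f(y)\ge(1-\lambda(y))R\ge0.\tag{18}$$

**2.** Put $\mu=\rho/(8R^2)$, and let $z$ minimize $f+\frac\mu2\|\cdot\|^2$. Then

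$$0\le S(z,x^*)=\mu z^T(x^*-z)\le\mu\|x^*\|^2/4\le\rho/8,$$

and consequently $\|z\|\le2R$. Further, $f_*(f'(z))=-f(z)-\mu\|z\|^2\le0$, so $f'(z)\in Q$. Therefore $z$ also minimizes $g=\bar f+\frac\mu2\|\cdot\|^2$, and $f''(z)\le400R^2I$. By F.1, any point within a sufficiently small absolute multiple of $R^{-3}$ from $z$ can serve as $x_+$.

Apply the fast gradient method to $g$, with $L=400R^2+\mu$ and $x_0=x$. We have $0\le g^*\le g(x)\le2\rho$. By (16), $O(1)R^2\rho^{-1/2}\ln(2R)$ steps suffice if $\eta=(2R)^{-O(1)}$ is small enough. By (17) we then also have $g(y_k)\le5\rho$, whence $\|y_k\|\le9R$.

**3.** It remains to compute $\bar f'(y)$ at $y=y_k$ with calls that the oracle answers. By (18), $\lambda(y)$ lies in the interval $[\max\{0,1-5\rho/R\},1]$. For every $\lambda\le\lambda(y)$ in this interval,

$$f(\lambda y)=\bar f(\lambda y)\le\lambda\bar f(y)+(1-\lambda)f(0)\le10\rho\le\omega,$$

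so a call at $\lambda y$ is answered. A refusal therefore means that $\lambda>\lambda(y)$. An answer allows us to test whether $f'(\lambda y)\in Q$, since

$$f_*(f'(\lambda y))+f(0)=F(0)-F(\lambda y)+\lambda y^TF'(\lambda y).$$

We can thus locate $\lambda(y)$ by bisection. After $O(1)\ln(2R)$ calls, the gradient of $f$ at the left endpoint approximates $\bar f'(y)$ within $\eta$. ∎

The procedure needs only $O(1)$ solves with the stored Hessian per cheap call.

## 5.2 Proof of Theorem 1.2

Put $r=(W\omega)^{2/5}$. By (2), $\omega\le r\le\Theta$. Divide the values of $t$ into segments $[t_0,\,t_0(1+\sqrt{r/\Theta})]$. At the beginning of a segment we hold a point $o$ with $S(o,x^*(t_0))\le1/4$, and we make an expensive call there.

**1.** By F.2 and F.3, the Newton decrement of $F_{t_0}$ at $o$ is at most $2/3$, and so is $\|o-x^*(t_0)\|_{x^*(t_0)}$. For $t$ in the segment, F.2 and F.4 give

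$$S(o,x^*(t))=F'_{t_0}(o)^T(o-x^*(t))+(t-t_0)c^T(o-x^*(t))\le\tfrac23\big(1+S(o,x^*(t))\big)+\tfrac23\sqrt r+r.$$

Hence $S(o,x^*(t))\le7r$.

**2.** Put $R=7r$ and $\rho=\omega/10$. Cross the segment by steps of relative length $(\rho/(8\Theta))^{1/2}$, the last one possibly shorter. After each step apply Proposition 5.1. This is legitimate, because by (4) a step raises the residual from at most $\rho/4$ to at most $\rho$.

There are $O(1)(r/\omega)^{1/2}$ steps. Their total cost is
$$O(1)r^{5/2}\omega^{-1}\ln^2(2r)\le O(1)W\ln^2(2W).$$

**3.** At the end of the segment we return to the path. Make an expensive call at the current point, and apply Proposition 5.1 with this point as $o$ and with $R=\rho$. Replace $\rho$ by $\max\{1,\rho/4\}$, and repeat until a run with $\rho=1$ is completed.

This restores $S\le1/4$. It takes $O(1)\ln\omega$ expensive calls and $O(1)\omega^{3/2}\ln^2\omega$ cheap ones, so its cost is again at most $O(1)W\ln^2(2W)$.

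**4.** After $O(1)(\Theta/r)^{1/2}\ln(1/\varepsilon)$ segments we have $t\ge2/\varepsilon$. By F.4 the error is then at most $(\Theta+\sqrt\Theta)/t\le\varepsilon\Theta$. Since $(\Theta/r)^{1/2}W\ln(1/\varepsilon)=\mathcal C$, the theorem follows. ∎

# 6 Concluding Remarks

Theorem 1.1 concerns the class of all barriers. It does not extend to the barrier $-\ln\operatorname{Det}$ of semidefinite programming, for which the scheme of [NN 93] is itself faster than (1). The argument is short.

Let $X$ and $X_+$ be the slack matrices on the path at $t$ and $t_+\in[t,(1+\delta)t]$, where $\delta\le1$ and $r=\Theta\delta^2\ge1$. Let $z_i$ be the eigenvalues of $X^{1/2}X_+^{-1}X^{1/2}$. Lemma 2.1 of [NN 93] states that
$$\sum_i\big(\sqrt{tz_i}-\sqrt{t_+/z_i}\big)^2=\Theta\big(\sqrt{t_+}-\sqrt t\big)^2 .$$
So the $z_i$ exceeding 8 have sum at most $r$. Consequently at most $r$ of the products $z_iz_j$ exceed $64r$.

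In a suitable basis the two Hessian forms are restrictions of $\sum H_{ij}^2$ and $\sum z_iz_jH_{ij}^2$ to a subspace of matrices $H$. The preconditioned Newton matrix therefore has at most $r$ eigenvalues above $O(1)r$. It has none below $1/(O(1)r^2)$, by [NN 93, Proposition 6.1].

Conjugate Gradients need one step per large eigenvalue, plus a multiple of the square root of the remaining condition number [NN 93, Proposition 2.2]. This makes $O(1)r^{3/2}$ steps. For $W\le\Theta^2$, the choice $r=W^{1/2}$ gives the saving $W^{1/4}$.

Several questions are left unanswered here. The lower bound uses large dimension and determinism, and we do not claim it for randomized methods. For unbounded $\omega$, the factor $\ln^2(2W)$ separates the two theorems. Finally, we have not determined the best exponent for short-step methods in semidefinite programming.

# 7 Appendix. Proof of Proposition 3.1

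**1.** Move along a line in $(y,\tau)$, and put $\delta=\dot\tau/\tau$. The point $z=(x,s)$ then moves along a curve. With $\hat x=(x,0)$ and $e_s=(0,1)$, differentiation gives

$$\dot s=-\delta,\qquad\ddot z=-\delta\dot z+\tfrac14\delta^2\hat x,\qquad\dddot z=\tfrac94\delta^2\dot z-\tfrac34\delta^3\hat x+\tfrac14\delta^3e_s .$$

Let $\phi=f(z)$ along this curve, and put

$$A=\tilde f''[\dot z,\dot z]\ge0,\qquad p=x^Tf'_x,\qquad\pi=p+\Delta-f,\qquad w=\frac\Delta{\Delta-f},\qquad Q=\frac{w\dot\phi}{\sqrt\Delta}.$$

Convexity in $x$ gives $p\ge f-f(0,s)$. By (11), therefore,

$$\pi\ge\Delta/2,\qquad|p|\le5\pi,\qquad w\ge1/2,\qquad wp=w\pi-\Delta.$$

Apply F.2 to a multiple of $f(\cdot,s)$ at the points $x$ and 0. Using (11) again, we get $\tilde f''[\hat x,\hat x]^{1/2}\le O(1)\pi$.

**2.** The chain rule gives

$$\ddot\phi=A-\tfrac1{16}\Delta\delta^2-\delta\dot\phi+\tfrac14\delta^2p,$$

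$$\dddot\phi=\tilde f'''[\dot z,\dot z,\dot z]-3\delta\big(A-\tfrac1{16}\Delta\delta^2\big)+\tfrac34\delta^2\tilde f''[\dot z,\hat x]+\tfrac94\delta^2\dot\phi-\tfrac34\delta^3p+\tfrac14\delta^3f'_s .$$

Put $\varrho^2=wA+w\pi\delta^2+Q^2+\Delta\delta^2$. Then

$$\ddot\Psi=w\ddot\phi+Q^2+\Delta\delta^2=wA+w\delta^2\Big(\frac\pi4-\frac\Delta{16}\Big)+Q^2-\sqrt\Delta\,\delta Q+\frac34\Delta\delta^2\ \ge\ \frac{\varrho^2}8 .$$

We have $\dot\Psi=\sqrt\Delta\,(Q-\sqrt\Delta\,\delta)$. Also $A\ge2\dot\zeta^2$, because $\zeta$ enters $\tilde f$ through a separate summand. This proves (12).

**3.** The bounds of step 1 give $|w\ddot\phi|\le O(1)\varrho^2$ and

$$|w\dddot\phi|\le O(1)\Big(wA^{3/2}+|\delta|wA+w\pi\delta^2\big(\sqrt A+|\delta|\big)+\sqrt\Delta\,\delta^2|Q|\Big)\le O(1)\varrho^3.$$

Since

$$\dddot\Psi=w\dddot\phi+\frac{3Qw\ddot\phi+2Q^3}{\sqrt\Delta}-2\Delta\delta^3,$$

we obtain $|\dddot\Psi|\le O(1)\ddot\Psi^{3/2}$.

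**4.** The domain $\Omega$ of $\Psi$ is open. It is connected, since its sections at fixed $\tau$ are convex and contain $y=0$. By (11), $\Psi$ tends to $\infty$ at the boundary of $\Omega$.

Fix $a\in\Omega$, and consider the set of $b\in\Omega$ with $[a,b]\subset\Omega$. This set is open. It is also closed in $\Omega$, because step 2 gives $\Psi\le\max\{\Psi(a),\Psi(b)\}$ on every such segment. Hence it is all of $\Omega$, and $\Omega$ is convex. ∎

# References

[AGV 22] Allamigeon, X., Gaubert, S., Vandame, N. 'No self-concordant barrier interior point method is strongly polynomial.' arXiv:2201.02186 (2022)

[CDHS 20] Carmon, Y., Duchi, J., Hinder, O., Sidford, A. 'Lower bounds for finding stationary points I.' *Mathematical Programming* v. 184 (2020)

[DCJ 23] Doikov, N., Chayti, E.M., Jaggi, M. 'Second-order optimization with lazy Hessians.' ICML 2023; arXiv:2212.00781

[DNT 08] Deza, A., Nematollahi, E., Terlaky, T. 'How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds.' *Mathematical Programming* v. 113 (2008)

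[Ne 18] Nesterov, Yu. *Lectures on Convex Optimization.* Springer, 2018

[NN 93] Nesterov, Yu., Nemirovskii, A. 'Acceleration of the path-following method for optimization over the cone of positive semidefinite matrices.' INRIA Research Report 1873 (1993)

[NN 94] Nesterov, Yu., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994

[NY 83] Nemirovsky, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983

[Re 16] Renegar, J. '"Efficient" subgradient methods for general convex optimization.' *SIAM J. Optimization* v. 26 (2016)

[SLB 11] Schmidt, M., Le Roux, N., Bach, F. 'Convergence rates of inexact proximal-gradient methods for convex optimization.' arXiv:1109.2415 (2011)

[TY 96] Todd, M.J., Ye, Y. 'A lower bound on the number of iterations of long-step primal-dual linear programming algorithms.' *Annals of Operations Research* v. 62 (1996)

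[Vl 23] Vladu, A. 'Interior point methods with a gradient oracle.' arXiv:2304.04550 (2023)

[Wu 26] Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z. 'Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension.' arXiv:2610.22208 (2026)

[XF 24] Xiong, Z., Freund, R.M. 'The role of level-set geometry on the performance of PDHG for conic linear optimization.' arXiv:2406.01942 (2024)

[ZCLZ 26] Zhang, X., Chen, L., Liu, C., Zhang, J. 'Near-optimal convex optimization with lazy second-order oracles.' arXiv:2610.03222 (2026)
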